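# Sharp Convergence Rates for Adaptive Discontinuous Galerkin Approximation of Control Constrained Transient Convection-Diffusion Problems with Smooth Interior Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine the worst-case convergence rate, uniform in the diffusion $\varepsilon$, of the piecewise linear upwind symmetric interior penalty Galerkin method with uniform backward Euler steps for a control constrained convection diffusion problem. The data are smooth, and the flow keeps their supports inside a convex polygon. We prove that the $L^2$ errors of the state, adjoint and control are $O(h^{9/8}+k^{3/4})$, uniformly in $\varepsilon$ and in the Moreau-Yosida parameter, with no assumption on the solution or its active set. Spatial adaptivity cannot improve this rate. For one fixed $C^\infty$ target and sufficiently small $\varepsilon$, the total error is at least of order $N^{-9/16}+k^{3/4}$ on every time-independent shape-regular mesh with $N$ elements. For a constant velocity and suitable meshes and parameters, the estimator of Yücel, Stoll and Benner converges faster than the error in this example.

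## 1 Introduction

A source which steers the concentration of a transported substance usually has a prescribed sign or a limited capacity. This leads to optimal control problems with a convection dominated state equation and pointwise bounds on the control.

Many stabilized methods have been analysed for such problems. In the steady case, estimates of order $h^{3/2}$ for linear elements are known for local projection stabilization [3] and edge stabilization [12]. Without constraints, they are also known for discontinuous Galerkin (DG) methods [4, 15], and local estimates are given in [14]. The transient constrained case is treated in [1, 9, 17]. These global bounds contain higher Sobolev norms of the optimal state and adjoint, which depend on the diffusion $\varepsilon$. They therefore do not tell which order the data guarantee when $\varepsilon$ is small.

Yücel, Stoll and Benner [19] proposed an adaptive method for the transient problem. It combines the upwind symmetric interior penalty Galerkin (SIPG) method with backward Euler, and imposes the bounds exactly or by a Moreau-Yosida penalty. Their computations use a uniform time step $k$ and one spatial mesh for all times, refined according to an $L^2$ error estimator.

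We determine how fast any algorithm of this kind can converge uniformly in $\varepsilon$. We take smooth data whose supports stay inside the domain under the flow, so that the data prescribe no layer. Without constraints, the error is then $O(h^{3/2}+k)$. With constraints, we show that the exact worst-case rate is
$$h^{9/8}+k^{3/4},\qquad\text{that is,}\qquad N^{-9/16}+k^{3/4}\quad\text{with }N\text{ elements}.$$
Uniform refinement achieves this rate for all such data (Theorem 4.3). When a smooth advected profile is tracked by a nonnegative control and $\varepsilon$ is small, no time-independent shape-regular mesh does better, however the control is discretized (Theorem 5.2). The example also shows that the reliability constant of [19, Theorem 3.7] cannot be uniform in $\varepsilon$, even for fixed smooth data (Theorem 5.4).

The reason is that the constraint creates a kink in the state, which travels with the flow and is smeared by the scheme. It is classical that truncation limits Sobolev regularity to orders below $3/2$ [5], and that dissipative schemes on uniform grids lose order for nonsmooth solutions [6, 7]. Our balancing of a mollification error against a consistency error is the argument of [6]. The order $h^{3/2}$ of upwind DG for smooth solutions is due to [13], and is sharp on special meshes [16]. We add two ingredients, which appear to be new. The first is an $\varepsilon$-uniform regularity theorem for the nonlinear optimality system, valid for two-sided bounds and every fixed control cost. Its proof uses the inverse mapping theorem of Veselý and Zajíček [18]. The second is a smoothing estimate in time for upwind DG on arbitrarily graded meshes.

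Section 2 states the problem and its discretization. We prove the regularity theorem in Section 3 and the upper bound in Section 4. Section 5 contains the example and the lower bounds.

## 2 Approximation scheme for the optimal control problem

Let $\Omega\subset\mathbb R^2$ be a convex polygon and $Q=\Omega\times(0,T)$. We write $\|\cdot\|_D$ for the norm of $L^2(D)$ and $\|\cdot\|=\|\cdot\|_Q$, and abbreviate $L^2(0,T;H^j(\Omega))$ by $L^2H^j$. Put
$$\mathcal L=\partial_t+\beta\cdot\nabla-\varepsilon\Delta,\qquad \mathcal L^*=-\partial_t-\beta\cdot\nabla-\varepsilon\Delta .$$
For $\varepsilon\in(0,1]$ and $\delta\in[0,1]$, we consider
$$\min_{u\in L^2(Q)}\ \frac12\|y-y_d\|^2+\frac\alpha2\|u-u_d\|^2+\int_Q\varphi_\delta(u)\,dx\,dt \tag{1}$$
subject to
$$\mathcal Ly=f+u\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=y_0. \tag{2}$$
Here $\varphi_0$ is the indicator function of $[u_a,u_b]$ in the sense of convex analysis, and $\varphi_\delta(s)=\operatorname{dist}(s,[u_a,u_b])^2/(2\delta)$ for $\delta>0$. These are the two problems of [19], with the control acting on all of $\Omega$.

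The following assumptions hold throughout.

(i) $\alpha>0$, $u_a<u_b$, and $-\infty\le u_a\le0\le u_b\le\infty$.

(ii) $\beta\in C^\infty(\mathbb R^2)^2$ is globally Lipschitz and divergence free. Its flow is denoted by $\Phi_t$.

(iii) The data $f,y_d,u_d,y_0$ are of class $C^2$. There is a compact set $\Sigma$ such that $y_0$ vanishes outside $\Sigma$ and, for all $t\in[0,T]$, we have $\Phi_t(\Sigma)\subset\Omega$ and $f(t),y_d(t),u_d(t)$ vanish outside $\Phi_t(\Sigma)$.

The constants in $\lesssim$ and $\simeq$ may depend on $\Omega$, $T$, the quantities in (i)-(iii), the shape regularity, the polynomial degree and the SIPG penalty parameter. They do not depend on $\varepsilon$, $\delta$, the time step or the element sizes.

For $v\in L^2(Q)$, let $y(v)$ solve (2) with control $v$. Let $p(v)$ solve $\mathcal L^*p=y(v)-y_d$ with zero boundary and terminal values. The unique solution $u$, with $y=y(u)$ and $p=p(u)$, is characterized by
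$$u=\Lambda(u_d-p/\alpha),\qquad \Lambda(s)=\theta s+(1-\theta)\min\{\max\{s,u_a\},u_b\},\qquad\theta=\frac{\alpha\delta}{1+\alpha\delta}. \tag{3}$$
Note that $\Lambda(0)=0$. If $z$ has zero boundary and initial values, then
$$\|z\|+\sqrt\varepsilon\,\|\nabla z\|\lesssim\|\mathcal Lz\| . \tag{4}$$
The same holds for $\mathcal L^*$ with zero terminal values.

### 2.1 Discontinuous Galerkin (DG) scheme

Let $\mathcal T_h$ be a conforming shape-regular triangulation with edge set $\mathcal E_h$ and $h=\max_K h_K$. Let $V_h$ be the space of discontinuous piecewise linear functions, $\Pi_h$ the $L^2$ projection onto $V_h$, and $\nabla_h$ the elementwise gradient. With the usual jumps and averages, $a_h=\varepsilon a_h^d+a_h^c$, where
$$a_h^d(v,w)=(\nabla_hv,\nabla_hw)-\sum_{E\in\mathcal E_h}\int_E\Big(\{\nabla v\}\cdot[w]+\{\nabla w\}\cdot[v]-\frac{\sigma}{h_E}[v]\cdot[w]\Big)ds,$$
$$a_h^c(v,w)=(\beta\cdot\nabla_hv,w)+\sum_{K\in\mathcal T_h}\int_{\partial K^-}\beta\cdot\mathbf n\,(v^e-v)\,w\,ds .$$
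Here $\partial K^-$ is the inflow boundary of $K$, and $v^e$ is the exterior trace, taken as zero on $\partial\Omega$. Transposing $a_h$ amounts to replacing $\beta$ by $-\beta$. Define
$$\|v\|_{1,h}^2=\|\nabla_hv\|_\Omega^2+\sum_Eh_E^{-1}\|[v]\|_E^2,\qquad \|v\|_{\rm dG}^2=\varepsilon\|v\|_{1,h}^2+\sum_E\big\||\beta\cdot\mathbf n|^{1/2}[v]\big\|_E^2 .$$
For time-dependent functions these norms are understood in $L^2(0,T)$. We fix $\sigma$ sufficiently large. Then $a_h^d$ is bounded and coercive on $V_h$ in $\|\cdot\|_{1,h}$, and
$$a_h(v,v)\gtrsim\|v\|_{\rm dG}^2,\qquad |a_h^c(v,w)|\lesssim\|v\|_{1,h}\|w\|_\Omega\qquad\forall v,w\in V_h, \tag{5}$$
see [2, 8].

Let $k=T/N_T$, $t_n=nk$, $I_n=(t_{n-1},t_n]$ and $\partial_kZ^n=(Z^n-Z^{n-1})/k$. The mean of $v$ over $I_n$ is $\langle v\rangle^n$, and $\hat v$ is the step function equal to $v(t_n)$ on $I_n$. The discrete state and adjoint of a control $v$ satisfy, for all $w\in V_h$,
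$$(\partial_kY^n,w)+a_h(Y^n,w)=(f(t_n)+\langle v\rangle^n,w),\qquad Y^0=\Pi_hy_0, \tag{6a}$$
$$-(\partial_kP^n,w)+a_h(w,P^{n-1})=(Y^n-y_d(t_n),w),\qquad P^{N_T}=0. \tag{6b}$$
We denote by $Y(v)$ and $P(v)$ the step functions with values $Y^n$ and $P^{n-1}$ on $I_n$.

Let $\Lambda_hw$ minimize $\frac\alpha2\|v-w\|_\Omega^2+\int_\Omega\varphi_\delta(v)$ over $v\in V_h$. This map acts on each element separately. The discrete solution is given by
$$Y=Y(U),\qquad P=P(U),\qquad U=\Lambda_h(\hat u_d-P/\alpha). \tag{7}$$
This is system (17) of [19] for $\delta=0$, and system (49) there for $\delta>0$.

Suppose that $(\partial_kZ^n,w)+a_h(Z^n,w)\le F_n\|w\|_\Omega+G_n\|w\|_{\rm dG}$ for all $w\in V_h$. Testing with $Z^n$ gives the standard estimate
$$\max_n\|Z^n\|_\Omega^2+k\|\partial_kZ\|^2+\|Z\|_{\rm dG}^2\lesssim\|Z^0\|_\Omega^2+\Big(k\sum_nF_n\Big)^2+k\sum_nG_n^2 . \tag{8}$$

### 2.2 Stability of the optimality systems

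We recall the usual residual bound for strongly monotone problems.

**Lemma 2.1** *For all $v\in L^2(Q)$,*
$$\|u-v\|\lesssim\|v-\Lambda(u_d-p(v)/\alpha)\|,\qquad\|U-v\|\lesssim\|v-\Lambda_h(\hat u_d-P(v)/\alpha)\| .$$

**Proof.** Write $u_d-p(v)/\alpha=c-Av$. The operator $A$ is positive semidefinite, and $\|A\|\lesssim1$ by (4). As a proximal map, $\Lambda$ satisfies $\|\Lambda a-\Lambda b\|^2\le(a-b,\Lambda a-\Lambda b)$. For $v'=\Lambda(c-Av)$, this gives
$$\|u-v'\|^2\le(A(v-u),u-v')\le(A(v-v'),u-v').$$
Hence $\|u-v\|\le(1+\|A\|)\|v-v'\|$. The discrete case is identical, with (8) in place of (4). □

## 3 Regularity estimates

We first study the limit $\varepsilon=0$. Write $\tilde v(\xi,t)=v(\Phi_t\xi,t)$, a change of variables which preserves measure. With $q=-\tilde p/\alpha$, the optimality system becomes a boundary value problem for each $\xi\in\mathbb R^2$:
$$\partial_t\tilde y=\tilde f+\Lambda(\tilde u_d+q),\qquad\alpha\,\partial_tq=\tilde y-\tilde y_d,\qquad\tilde y(0)=y_0,\quad q(T)=0 . \tag{9}$$

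With two-sided bounds, $\Lambda$ is neither convex nor concave, so we work with differences of convex functions. A convex function $c$ is a *control function* for a map $V$ if $c+e\cdot V$ is convex for all vectors $|e|\le1$. The map is *locally DC* if it has a control function near every point. We need two known facts.

**(a)** [11, 18] Let $c$ be a control function for $V$. Let $d$ be a control function for $F$ on an open convex set containing the range of $V$, and let $F$ and $d$ be $L$-Lipschitz there. Then $d\circ V+2Lc$ is a control function for $F\circ V$. Indeed, $d+e\cdot F$ is a supremum of affine functions with slopes at most $2L$.

**(b)** [18, Theorem 5.2] The inverse of a bi-Lipschitz, locally DC bijection between open subsets of $\mathbb R^n$ is locally DC.

**Lemma 3.1** *Problem (9) has a unique solution, which vanishes for $\xi\notin\Sigma$. The function $\tilde u=\Lambda(\tilde u_d+q)$ is Lipschitz in $(\xi,t)$, and $D_\xi^2\tilde u(\cdot,t)$ is a finite measure. The Lipschitz constant and the total variation of this measure are bounded uniformly in $t$ and $\delta$.*

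**Proof.** We treat $\theta$ as a variable, and extend $\Lambda$ to all real $\theta$ by replacing $\theta$ with its projection onto $[0,1]$. Replace the condition $q(T)=0$ by $q(0)=s$, and put $z=(\xi,\theta,s)\in\mathbb R^4$. Then $X=(\xi,\theta,q,\tilde y)$ solves an initial value problem
$$\partial_tX=F(X,t),\qquad X(0)=X_0(z)=(\xi,\theta,s,y_0(\xi)).$$
The map $F(\cdot,t)$ grows at most linearly and is composed of $C^2$ maps, maxima and minima. By (a), it has on each ball a control function $d(\cdot,t)$, continuous in $t$, such that $F$ and $d$ have a Lipschitz constant $L$ independent of $t$.

Let $z$ range over a ball, and let $c_0$ be a bounded control function for $X_0$ there. The Picard iterates $X_{j+1}=X_0+\int_0^tF(X_j,\tau)\,d\tau$ stay in a fixed ball. By (a) and induction,
$$c_{j+1}=c_0+\int_0^t\big(d(X_j,\tau)+2Lc_j\big)\,d\tau$$
is a control function for $z\mapsto X_{j+1}(z,t)$. Both Volterra iterations converge uniformly. Thus the maps $z\mapsto X(z,t)$ and suitable control functions are bounded uniformly in $t$. By convexity, they are uniformly Lipschitz on smaller balls.

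Now fix $(\xi,\theta)$ and let $s_1>s_2$. The difference $e$ of the corresponding functions $q$ satisfies $e(0)=s_1-s_2$, $e'(0)=0$ and $e''=a(t)e$. Here $0\le a\le1/\alpha$, since $\Lambda$ is nondecreasing and 1-Lipschitz. Therefore $e(T)\ge s_1-s_2$. It follows that $z\mapsto(\xi,\theta,q(T))$ is a locally bi-Lipschitz bijection of $\mathbb R^4$. So exactly one $s=s(\xi,\theta)$ gives $q(T)=0$, and this function is locally DC by (b). For $\xi\notin\Sigma$, the solution is zero by uniqueness.

Apply (a) once more. Near each point of the compact set $\Sigma\times[0,1]$, the function $(\xi,\theta)\mapsto\tilde u(\xi,t)$ is a difference of two convex functions which are Lipschitz uniformly in $t$. The Hessian of a convex function is a measure whose mass is locally bounded in terms of the Lipschitz constant. A finite covering gives the bounds in $\xi$. The Lipschitz bound in $t$ follows from (9). □

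Let $(\bar y,\bar u,\bar p)$ denote this limit solution in the variables $(x,t)$. Fix a compact neighbourhood $\Sigma'$ of $\Sigma$ with $\Phi_t(\Sigma')\subset\Omega$ for all $t\in[0,T]$.

**Lemma 3.2** *For $0<\lambda\le1$ there are uniformly Lipschitz functions $y^\lambda,u^\lambda,p^\lambda$, vanishing outside $\Phi_t(\Sigma')$ at time $t$, such that*
$$(\partial_t+\beta\cdot\nabla)y^\lambda=f+u^\lambda,\quad y^\lambda(0)=y_0,\qquad-(\partial_t+\beta\cdot\nabla)p^\lambda=y^\lambda-y_d,\quad p^\lambda(T)=0,$$
$$\|\bar u-u^\lambda\|+\|\bar y-y^\lambda\|+\|\bar p-p^\lambda\|\lesssim\lambda^{3/2},\qquad\|y^\lambda\|_{H^2(Q)}+\|p^\lambda\|_{H^2(Q)}\lesssim\lambda^{-1/2}.$$

**Proof.** Convolve $\tilde u$ in $\xi$ with an even mollifier whose radius is a small fixed multiple of $\lambda$. By Lemma 3.1, the result $\tilde u^\lambda$ is uniformly Lipschitz, and for each $t$
$$\|\tilde u-\tilde u^\lambda\|_{L^1}\lesssim\lambda^2,\quad\|\tilde u-\tilde u^\lambda\|_{L^\infty}\lesssim\lambda,\quad\|D_\xi^2\tilde u^\lambda\|_{L^1}\lesssim1,\quad\|D_\xi^2\tilde u^\lambda\|_{L^\infty}\lesssim\lambda^{-1}.$$
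Hence the corresponding $L^2$ norms are $O(\lambda^{3/2})$ and $O(\lambda^{-1/2})$. Set
$$\tilde y^\lambda=y_0+\int_0^t(\tilde f+\tilde u^\lambda)\,d\tau,\qquad\tilde p^\lambda=\int_t^T(\tilde y^\lambda-\tilde y_d)\,d\tau .$$
These functions inherit both estimates, and their second derivatives involving $t$ are uniformly bounded. □

We can now treat positive diffusion.

**Theorem 3.3** *Let $\sqrt\varepsilon\le\lambda\le1$, $\phi=y-y^\lambda$ and $\psi=p-p^\lambda$. Then*
$$\|u-\bar u\|+\|y-\bar y\|\lesssim\varepsilon^{3/4},\qquad\|\mathcal L\phi\|+\|\mathcal L^*\psi\|\lesssim\lambda^{3/2}. \tag{10}$$
*If $\lambda=\sqrt\varepsilon$, then also*
$$\|\phi\|_{L^2H^2}+\|\psi\|_{L^2H^2}\lesssim\varepsilon^{-1/4},\qquad\|\partial_t\phi\|+\|\partial_t\psi\|\lesssim\varepsilon^{1/4}. \tag{11}$$

**Proof.** For every control $v$,
$$\mathcal L(y(v)-y^\lambda)=v-u^\lambda+\varepsilon\Delta y^\lambda,\qquad\mathcal L^*(p(v)-p^\lambda)=y(v)-y^\lambda+\varepsilon\Delta p^\lambda .$$
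Taking $v=\bar u$ and $\lambda=\sqrt\varepsilon$, we obtain $\|p(\bar u)-\bar p\|\lesssim\varepsilon^{3/4}$ from (4) and Lemma 3.2. Since $\bar u=\Lambda(u_d-\bar p/\alpha)$, Lemma 2.1 gives $\|u-\bar u\|\lesssim\varepsilon^{3/4}$. Taking $v=u$ then proves the rest of (10).

Let $\lambda=\sqrt\varepsilon$ and $\mu=\varepsilon^{3/4}$. By (4) and (10),
$$\|\phi\|+\|\psi\|+\sqrt\varepsilon\,(\|\nabla\phi\|+\|\nabla\psi\|)\lesssim\mu. \tag{12}$$
Choose a smooth $\chi_0$ which vanishes on $\Sigma'$, such that $1-\chi_0$ has compact support in the open set $\{\xi:\Phi_t\xi\in\Omega\text{ for all }t\in[0,T]\}$. Put $\chi=\chi_0\circ\Phi_{-t}$. Then $\chi\phi=\chi y$, $\chi\psi=\chi p$, and
$$\mathcal L(\chi y)=\chi u+g_1,\qquad\mathcal L^*(\chi p)=\chi y+g_2,$$
where $g_1=-2\varepsilon\nabla\chi\cdot\nabla\phi-\varepsilon\phi\Delta\chi$, and $g_2$ is the same expression in $\psi$. By (12), $\|g_1\|+\|g_2\|\lesssim\sqrt\varepsilon\mu$.

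Where $\chi\ne0$, we have $u=\Lambda(-p/\alpha)$ and hence $-up\ge\alpha u^2$. The identity $(\mathcal L(\chi y),\chi p)=(\chi y,\mathcal L^*(\chi p))$ therefore yields
$$\|\chi y\|^2+\alpha\|\chi u\|^2\le\|g_1\|\|\chi p\|+\|g_2\|\|\chi y\| .$$
Since $\|\chi p\|\lesssim\|\chi y\|+\|g_2\|$, we get $\|\chi y\|+\|\chi u\|\lesssim\sqrt\varepsilon\mu$. Then (4) gives $\|\nabla(\chi y)\|\lesssim\mu$, and consequently
$$\varepsilon\|\Delta(\chi y)\|\le\|(\partial_t-\varepsilon\Delta)(\chi y)\|\lesssim\mu .$$

The remaining part $v=(1-\chi)\phi$ has compact support in $\Omega$ and satisfies $\|\mathcal Lv\|\lesssim\mu$. Integration by parts gives $|(\beta\cdot\nabla v,\Delta v)|\lesssim\|\nabla v\|^2\lesssim\mu^2/\varepsilon$. Testing $\mathcal Lv$ with $-\Delta v$, we find $\varepsilon\|\Delta v\|\lesssim\mu$.

Since $\Omega$ is convex, the two bounds give $\|\phi\|_{L^2H^2}\lesssim\mu/\varepsilon$. Moreover, $\partial_t\phi=\mathcal L\phi+\varepsilon\Delta\phi-\beta\cdot\nabla\phi$ has norm $O(\mu/\sqrt\varepsilon)$. The function $\psi$ is treated in the same way. □

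## 4 A priori error estimates

In this section $h,k\le1$. We begin with the state equation.

**Lemma 4.1** *Let $z=z_1+z_2\in L^2(0,T;H^2\cap H_0^1)$, where $z_1\in H^2(Q)$ and $\partial_tz_2\in L^2(Q)$. Let $Z^0=\Pi_hz(0)$ and $(\partial_kZ^n,w)+a_h(Z^n,w)=(\langle\mathcal Lz\rangle^n,w)$ for all $w\in V_h$. Then*
$$\|z-Z\|\lesssim h^{3/2}\|z\|_{L^2H^2}+k\|z_1\|_{H^2(Q)}+k\varepsilon^{-1/2}\|\partial_tz_2\| .$$
*If $\varepsilon\le h$ and $z_2=0$, the same bound holds for $\|Z-\Pi_h\langle z\rangle\|_{\rm dG}$.*

**Proof.** Let $R_h=\Pi_h$ if $\varepsilon\le h$, and let $R_h$ be the Ritz projection of $a_h^d$ otherwise. For $v\in H^2\cap H_0^1$ and $w\in V_h$,
$$\|v-R_hv\|_\Omega\lesssim h^2\|v\|_{H^2},\qquad|a_h(v-R_hv,w)|\lesssim h^{3/2}\|v\|_{H^2}\big(\|w\|_{\rm dG}+\|w\|_\Omega\big). \tag{13}$$
For $\varepsilon\le h$, this is the standard upwind estimate [8, 13]. For $\varepsilon>h$, the diffusive part vanishes, and the SIPG estimates [2] bound $v-R_hv$ by $Ch^2\|v\|_{H^2}$ in $L^2$ and by $Ch\|v\|_{H^2}$ in $\|\cdot\|_{1,h}$. The transposed form of $a_h^c$ and the trace inequality then bound the convective part by $Ch^2\|v\|_{H^2}\|w\|_{1,h}$. Since $\|w\|_{1,h}\le h^{-1/2}\|w\|_{\rm dG}$ in this case, (13) follows.

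Put $e^n=Z^n-R_h\langle z\rangle^n$ and $d^n=\Pi_hz(t_n)-R_h\langle z\rangle^n$ for $n\ge1$, and $e^0=d^0=0$. By consistency,
$$(\partial_ke^n,w)+a_h(e^n,w)=(\partial_kd^n,w)+a_h(\langle z\rangle^n-R_h\langle z\rangle^n,w).$$
By (8) and (13), the last term contributes $O(h^{3/2}\|z\|_{L^2H^2})$ to $e$. Split $d=d_1+d_2$, where $d_1^0=0$ and
$$d_1^n=\Pi_h\big(z_1(t_n)-\langle z_1\rangle^n\big)=\frac1k\,\Pi_h\int_0^k\tau\,\partial_tz_1(t_{n-1}+\tau)\,d\tau .$$
Then $\sum_n\|d_1^n-d_1^{n-1}\|_\Omega\lesssim k\|z_1\|_{H^2(Q)}$, and (8) bounds the contribution of $d_1$. If $\varepsilon\le h$ and $z_2=0$, then $d_2=0$, which proves the last assertion.

In general, $\Pi_h-R_h$ vanishes unless $\varepsilon>h$. Hence
$$\varepsilon^{-1/2}\|d_2\|\lesssim k\varepsilon^{-1/2}\|\partial_tz_2\|+h^{3/2}\|z\|_{L^2H^2}.$$
The contribution of $d_2$ to $e$ equals $\partial_kV$, where $V^0=0$ and $(\partial_kV^n,w)+a_h(V^n,w)=(d_2^n,w)$. Test this equation with $\partial_kV^n$ and sum over $n$. The diffusive terms have a nonnegative sum by symmetry. Therefore (5) and (8) give
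$$\|\partial_kV\|\lesssim\|d_2\|+\|V\|_{1,h}\lesssim\varepsilon^{-1/2}\|d_2\| .$$
It remains to add $\|z-R_h\langle z\rangle\|\lesssim k\|\partial_tz\|+h^2\|z\|_{L^2H^2}$. □

The next lemma removes the need for an assumption on the active set. For $v\in V_h$, let $\mathcal C(v)$ be the union of the elements on which $v$ attains $u_a$ or $u_b$.

**Lemma 4.2** *For $v\in V_h$ and $w\in H^2(\Omega)$,*
$$h\|\nabla_hv\|_{\mathcal C(v)}\lesssim\|v-w\|_\Omega+h\|\nabla_h(v-w)\|_\Omega+h^{3/2}\|w\|_{H^1}^{1/2}\|w\|_{H^2}^{1/2}, \tag{14}$$
$$\|\Lambda w-\Lambda_hw\|_\Omega\lesssim h^{3/2}\|w\|_{H^2}. \tag{15}$$

**Proof.** Define $\Psi(a,b)=b^2/\sqrt{a^2+b^2}$ and $F(a,b)=b^2\arctan(a/b)$, both extended by zero to $b=0$. The function $\Psi$ is Lipschitz. The function $F$ is of class $C^1$, with $|F|\le2b^2$, $bF_a=\Psi^2$ and $|F_b|\le4|b|$. For smooth $w$, a constant $c$ and $i=1,2$, we thus have
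$$h\,\partial_i\big(F(w-c,h\partial_iw)\big)=\Psi(w-c,h\partial_iw)^2+h^2F_b\,\partial_i^2w .$$
Integration and the multiplicative trace inequality give
$$\|\Psi(w-c,h\partial_iw)\|_\Omega^2\lesssim h^3\|w\|_{H^1}\|w\|_{H^2}.$$
This extends to $w\in H^2(\Omega)$ by density. On an element where $v$ attains $c$, we have $|v-c|\le h|\nabla v|$, and hence $h|\nabla v|\lesssim\sum_i\Psi(v-c,h\partial_iv)$. The Lipschitz continuity of $\Psi$ now proves (14).

For (15), let $v$ be the Lagrange interpolant of $w$. On an element outside $\mathcal C(v)$, the pointwise minimizer $\Lambda v$ is linear, so $\Lambda_hv=\Lambda v$. Suppose that $v$ attains $c\in\{u_a,u_b\}$ on $K$. Both maps fix $c$ and are nonexpansive in $L^2(K)$, so
$$\|\Lambda v-\Lambda_hv\|_K\le2\|v-c\|_K\le2h\|\nabla v\|_K .$$
Now (14), nonexpansiveness and the interpolation estimates give (15). □

Combining these lemmas with Theorem 3.3, we obtain the upper bound.

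**Theorem 4.3** *Assume (i)-(iii) and $h,k\le1$. Let $(y,u,p)$ and $(Y,U,P)$ be the solutions of (3) and (7). Then, uniformly in $\varepsilon\in(0,1]$ and $\delta\in[0,1]$,*
$$\|u-U\|+\|y-Y\|+\|p-P\|\lesssim h^{9/8}+k^{3/4}.$$

**Proof.** Put $\rho=\max\{h^{3/4},k^{1/2}\}$ and $\lambda=\max\{\rho,\sqrt\varepsilon\}$. If $\lambda=\rho$, we apply Lemma 4.1 to $z=z_1=y^\lambda$. Otherwise we apply it to $z=y$, with $z_1=y^\lambda$ and $z_2=\phi$. By Lemma 3.2 and (11), its right-hand side is in both cases
$$O\big((h^{3/2}+k)\lambda^{-1/2}\big)=O(\rho^{3/2}).$$
By (4) and (10), also $\|y-z\|+\|\hat f+u-\mathcal Lz\|\lesssim\rho^{3/2}$. Hence (8) gives $\|y-Y(u)\|\lesssim\rho^{3/2}$.

Reversing time, and using $z^*=p^\lambda$ or $z^*=p$ respectively, we obtain in the same way
$$\|p-z^*\|+\|p-P(u)\|\lesssim\rho^{3/2}.$$
The function $w=u_d-z^*/\alpha$ satisfies $\|w\|_{L^2H^2}\lesssim\rho^{-1/2}$. Lemma 2.1 and (15) yield
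$$\|u-U\|\lesssim\|u-\Lambda w\|+\|\Lambda w-\Lambda_hw\|+\|w-\hat u_d+P(u)/\alpha\|\lesssim\rho^{3/2}.$$
Finally, $\|Y-Y(u)\|+\|P-P(u)\|\lesssim\|u-U\|$ by (8). □

**Remark 4.4** Without constraints, (9) is linear and $\bar y,\bar p\in H^2(Q)$, so no mollification is needed. The proof of Theorem 3.3 then works with $\mu=\varepsilon$, and the proof above gives $O(h^{3/2}+k)$ uniformly in $\varepsilon$.

**Remark 4.5** In [19], errors are measured for the interpolants $Y_h,P_h$ which are piecewise linear in time. By Lemma 3.2 and (11), $\|\partial_ty\|+\|\partial_tp\|\lesssim1$. Also, the $L^2$ norm of a continuous piecewise linear function is equivalent to its weighted nodal norm. The two error measures are therefore equivalent up to $O(k+\sqrt k\,\|y_0-\Pi_hy_0\|_\Omega)$, and our bounds hold for both.

## 5 Lower bounds

### 5.1 Example

Let $u_a=0<u_b$. Assume that there is a point $\xi_0$ with $\beta(\xi_0)\ne0$ whose trajectory stays in $\Omega$ during $[0,T]$. The domains, velocities and bounds of both examples in [19] satisfy these conditions. Choose $g\in C_c^\infty(\mathbb R^2)$, supported so close to $\xi_0$ that its support also stays in $\Omega$, with
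$$g(\xi_0)=0,\qquad\beta\cdot\nabla g(\xi_0)\ne0,\qquad T\max g\le\alpha u_b .$$
The data are
$$y_d(x,t)=g(\Phi_{-t}x),\qquad f=u_d=0,\qquad y_0=0 . \tag{16}$$

For $\vartheta\in[0,1]$, put
$$A_\vartheta(t)=1-\frac{\cosh\big(\sqrt{\vartheta/\alpha}\,(T-t)\big)}{\cosh\big(\sqrt{\vartheta/\alpha}\,T\big)} .$$
Take $\vartheta=1$ where $g(\xi)>0$, and $\vartheta=\theta$ elsewhere. The function $q=\alpha^{-1}g\int_t^T(1-A_\vartheta)\,d\tau$ has the sign of $g$ and is at most $u_b$. Hence $\Lambda(q)=\vartheta q=A_\vartheta'g$, so $q$ and $\tilde y=A_\vartheta g$ solve (9). Therefore
$$\bar y=A_\theta\,y_d+(A_1-A_\theta)\,(y_d)_+,\qquad\bar u=A_\theta'\,y_d+(A_1'-A_\theta')\,(y_d)_+ . \tag{17}$$
For $t>0$, $A_\vartheta(t)$ increases strictly with $\vartheta$. Since $\theta\le\alpha/(1+\alpha)$, we have $A_1-A_\theta\gtrsim1$ on $J=(T/3,T)$.

Let $D_\ell v(t)=v(t)-v(t-\ell)$. For fixed $x$, the function $(y_d)_+$ is Lipschitz and semiconvex in $t$. Thus the time derivatives of $\bar y$ and $\bar u$ are bounded and of bounded variation, uniformly in $x$. Their second differences are $O(\ell)$ in $L^\infty$ and $O(\ell^2)$ in $L^1$, and so
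$$\|D_\ell^2\bar y\|_{\Omega\times(2\ell,T)}+\|D_\ell^2\bar u\|_{\Omega\times(2\ell,T)}\lesssim\ell^{3/2}. \tag{18}$$

Higher differences of $\bar y$ are no smaller. At the point $(\Phi_{T/2}\xi_0,T/2)$, we have $y_d=0$ and $\partial_ty_d=-\beta\cdot\nabla g(\xi_0)\ne0$. Hence there is a disc $\omega\subset\Omega$, with $|\omega|\le1$, such that for each $x\in\omega$ the function $y_d(x,\cdot)$ has a zero $t_x\in(3T/8,5T/8)$ with slope bounded away from zero. By (17),
$$\bar y(x,t)=a_x+b_xt+\kappa_x(t-t_x)_++O(|t-t_x|^2),\qquad\kappa_x\gtrsim1 .$$
For fixed $j\ge2$, it follows that $D_\ell^j\bar y=\kappa_x(t-t_x)+O(\ell^2)$ on $(t_x,t_x+\ell)$. For all sufficiently small $\ell$, we conclude that
$$\|D_\ell^j\bar y(x,\cdot)\|_J\gtrsim\ell^{3/2}\qquad\forall x\in\omega . \tag{19}$$

### 5.2 Adaptively refined meshes

In this subsection $V_h$ may have any fixed degree $m\ge1$. For $0<h_0\le1$, let $\Omega_0$ be the union of the elements with $h_K\ge h_0$. If $\varepsilon\le h_0$ and $w\in V_h$ vanishes outside $\Omega_0$, the inverse and discrete trace inequalities give
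$$|a_h(v,w)-(\beta\cdot\nabla_hv,w)|\lesssim h_0^{-1/2}\|v\|_{\rm dG}\|w\|_\Omega\qquad\forall v\in V_h . \tag{20}$$

The next lemma shows that discrete states are smoother in time than (19) allows.

**Lemma 5.1** *Suppose that $(\partial_kZ^n,w)+a_h(Z^n,w)=(F^n,w)$ for all $w\in V_h$ and all $t_n>T/16$. Put*
$$M=\|Z\|_{\Omega\times(T/16,T)}+\|F\|_{\Omega\times(T/16,T)} .$$
*If $\ell$ is a positive multiple of $k$ with $(m+1)\ell\le T/64$, then*
$$\|D_\ell^{m+1}Z\|_{\Omega\times J}\lesssim\ell k^{-1/2}M, \tag{21}$$
$$\|D_\ell^{m+1}Z\|_{\Omega_0\times J}\lesssim\ell h_0^{-1/2}(1+\ell/h_0)^mM\qquad\text{if }\varepsilon\le h_0 . \tag{22}$$

**Proof.** Some interval $I_n\subset(T/16,T/8)$ satisfies $\|Z^n\|_\Omega\lesssim M$. Starting (8) there, we obtain
$$k^{1/2}\|\partial_kZ\|+\|Z\|_{\rm dG}\lesssim M,$$
with the norms taken over the time interval $(T/8,T)$. Let $\mathcal Av(t)$ be the mean of $v(t-ik)$ over $0\le i<\ell/k$. Then $D_\ell=\ell\mathcal A\partial_k$, which proves (21).

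Let $\beta_K$ be the mean of $\beta$ on $K$, and define $\mathcal Nv=-\beta_K\cdot\nabla v$ elementwise. Put $R=\partial_kZ-\mathcal NZ$ on $\Omega_0$, and $R=0$ elsewhere. Then $R^n\in V_h$. We test the equation with $R^n$, and use (20) and $\|(\beta-\beta_K)\cdot\nabla Z^n\|_K\lesssim\|Z^n\|_K$. This gives
$$\|R\|_{\Omega_0\times(T/8,T)}\lesssim h_0^{-1/2}M .$$
The operator $\mathcal N$ commutes with time shifts, and $\mathcal N^{m+1}=0$ on $V_h$. Hence $\partial_k^{m+1}Z=\sum_{j=0}^m\partial_k^{m-j}\mathcal N^jR$ on $\Omega_0$. Applying $(\ell\mathcal A)^{m+1}$, we find
$$D_\ell^{m+1}Z=\sum_{j=0}^m\ell^{j+1}\mathcal A^{j+1}D_\ell^{m-j}\mathcal N^jR .$$
Since $\|\mathcal Nv\|_K\lesssim h_0^{-1}\|v\|_K$ for $K\subset\Omega_0$, this proves (22). □

**Theorem 5.2** *Consider the example of Section 5.1 and a degree $m\ge1$, and put $\nu=\frac{2m+1}{2m+2}$. There is $c>0$ with the following property. Let $\mathcal T_h$ be any shape-regular mesh with at most $N$ elements, and suppose that*
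$$\rho:=\max\{N^{-\nu/2},k^{1/2}\}\le c,\qquad0<\varepsilon\le c\rho^2,\qquad\delta\in[0,1].$$
*Then every control $U\in L^2(Q)$ which is constant in time on each $I_n$ satisfies*
$$\|u-U\|+\|y-Y(U)\|\ge c\rho^{3/2}.$$

**Proof.** Let $Y=Y(U)$ and $\bar e=\|\bar u-U\|+\|\bar y-Y\|$. Choose $h_0=(|\omega|/(2N))^{1/2}$. The elements outside $\Omega_0$ have total area at most $Nh_0^2=|\omega|/2$. By (19),
$$\|D_\ell^{m+3}\bar y\|_{\Omega_0\times J}\ge c_0\ell^{3/2}$$
for small $\ell$, with $c_0>0$ independent of the mesh.

Let $\tau\in(0,1]$ be a constant to be fixed below. If $c$ is small in terms of $\tau$, then $k\le\rho^2\le\tau\rho/2$. So there is a multiple $\ell$ of $k$ in $[\tau\rho/2,\tau\rho]$, and it is small enough for (19) and Lemma 5.1.

The scheme is invariant under time shifts by $\ell$. Lemma 5.1 therefore applies to $Z=D_\ell^2Y$ and $F=D_\ell^2U$, and $M\lesssim\ell^{3/2}+\bar e$ by (18). If $\rho=k^{1/2}$, the factor in (21) is at most $\tau$. Otherwise $\rho\simeq h_0^\nu$ and $\varepsilon\le cN^{-\nu}\le h_0$, and the factor in (22) is
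$$O\big(\tau h_0^{(m+1)\nu-m-1/2}\big)=O(\tau).$$
In both cases,
$$c_0\ell^{3/2}\le2^{m+3}\bar e+\|D_\ell^{m+1}Z\|_{\Omega_0\times J}\le2^{m+3}\bar e+C_1\tau(\ell^{3/2}+\bar e),$$
where $C_1$ does not depend on $\tau$. We fix $\tau=\min\{1,c_0/(2C_1)\}$ and obtain $\bar e\gtrsim\rho^{3/2}$.

By (10), replacing $(\bar y,\bar u)$ by $(y,u)$ changes $\bar e$ by $O(\varepsilon^{3/4})=O(c^{3/4}\rho^{3/2})$. This term is absorbed for small $c$. □

The proof uses only the discrete state equation. The bound thus holds for exact constraints, for any penalty parameter in the discrete problem, and for variational discretization of the control. The mesh may depend on $\varepsilon$ and on the exact solution. In terms of $h\simeq N^{-1/2}$, the spatial order is at most $3\nu/2$, which is below $3/2$ for every fixed degree.

For $m=1$, Theorems 4.3 and 5.2 match.

**Corollary 5.3** *Consider the example of Section 5.1 and the scheme (7). Let $\mathcal T_h$ range over a shape-regular family containing the uniform refinements of an initial mesh. For large $N$, small $k$ and all $\delta\in[0,1]$,*
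$$\sup_{0<\varepsilon\le1}\ \inf_{\#\mathcal T_h\le N}\big(\|u-U\|+\|y-Y\|+\|p-P\|\big)\simeq N^{-9/16}+k^{3/4}.$$

### 5.3 The a posteriori error estimator

Let $m=1$ and $\delta=0$, and put $W=-P/\alpha$. For the data (16), the squared estimator $\eta^2$ of [19, Theorem 3.7] is the sum of the squared $L^2$ norms of the following quantities.

1. The control residual $\alpha(U-W)$, outside the sets $\{W<u_a=U\}$ and $\{W>u_b=U\}$.
2. The element residuals of the state and adjoint equations, weighted by $h_K^2$.
3. The jumps of $Y$ and $P$, weighted by $h_E^{1/2}$ and by $h_E^{3/2}\beta\cdot\mathbf n$, and the jumps of their normal derivatives, weighted by $\varepsilon h_E^{3/2}$.
4. The time errors $y_d-\hat y_d$, $Y_h-Y$ and $P_h-P$, the gradients of the last two multiplied by $\varepsilon$ and by $\beta$, and the jumps of $h_E^{3/2}\beta(P_h-P)$.

**Theorem 5.4** *Consider the example of Section 5.1 with constant $\beta$ and $\delta=0$. Take a quasi-uniform family of meshes with $|\beta\cdot\mathbf n|\gtrsim1$ on all edges, and let $k,\varepsilon\le h^4$. Then, for small $h$,*
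$$\eta\lesssim h^{21/16},\qquad\|u-U\|+\|y-Y\|\gtrsim h^{9/8}.$$

For instance, one may take the square and the velocity $\beta=(2,3)^T$ of [19, Example 2], with edges parallel to the axes and diagonals.

**Proof.** The lower bound is Theorem 5.2. For the upper bound, take $\lambda=h^{3/4}$. By Theorem 4.3 and (10), the sources in (6) differ from $\mathcal Ly^\lambda$ and $\mathcal L^*p^\lambda$ by $O(h^{9/8})$. By Lemma 4.1 and (8), the functions $Y-\Pi_h\langle y^\lambda\rangle$ and $P-\Pi_h\langle p^\lambda\rangle$ are $O(h^{9/8})$ in both $\|\cdot\|$ and $\|\cdot\|_{\rm dG}$. Lemma 3.2 and the projection and inverse estimates now give
$$\|Y\|_{\rm dG}+\|P\|_{\rm dG}\lesssim h^{9/8},\qquad\|Y\|_{1,h}+\|P\|_{1,h}\lesssim1 . \tag{23}$$

Since $|\beta\cdot\mathbf n|\gtrsim1$, the jumps of $Y$ and $P$ are $O(h^{9/8})$ in $L^2(\mathcal E_h\times(0,T))$. Thus group 3 is $O(h^{13/8})$. The element residuals are bounded by (20) and (23), so group 2 is $O(h^2)$. Inverse estimates in (6) give $\|\partial_kY\|+\|\partial_kP\|\lesssim h^{-1}$, so group 4 is $O(kh^{-2})=O(h^2)$.

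For group 1, we first estimate the jumps of $\nabla_hP$. On $I_n$, put $R=\partial_kP^n+\beta\cdot\nabla_hP^{n-1}$. By (6b), (20) and (23),
$$\|R+Y-\Pi_h\hat y_d\|\lesssim h^{5/8},\qquad\text{hence}\qquad\|R\|_{1,h}\lesssim h^{-3/8}.$$
Extend $P$ and $R$ by zero beyond $T$. Take a multiple $\ell\in[h/2,h]$ of $k$, and let $\mathcal Av(t)$ now be the mean of $v(t+ik)$ over $0\le i<\ell/k$. Since $P$ is piecewise linear, $\partial_k\nabla_hP=\nabla_hR$, and so $\|(1-\mathcal A)\nabla_hP\|\lesssim h^{5/8}$. Moreover,
$$\beta\cdot\nabla_hP=(1-\mathcal A)\,\beta\cdot\nabla_hP+\mathcal AR-\ell^{-1}\big(P(\cdot+\ell)-P\big).$$
Each term on the right has jumps of size $O(h^{1/8})$. The same holds for the tangential derivative of $P$, by an inverse estimate on the edges. As $\beta$ is transversal to the edges, the jumps of $\nabla_hP$ across interior edges are $O(h^{1/8})$.

Averaging the degrees of freedom of the Hsieh-Clough-Tocher element, as in [10] but without boundary conditions, produces $w\in L^2H^2$ with
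$$\|W-w\|+h\|\nabla_h(W-w)\|+h^2\|D^2w\|\lesssim h^{1/2}\|[W]\|+h^{3/2}\|[\nabla_hW]\|\lesssim h^{13/8},$$
where the jump norms are taken over the interior edges and $(0,T)$. Hence $\|w\|_{L^2H^1}\lesssim1$ and $\|w\|_{L^2H^2}\lesssim h^{-3/8}$.

The quantity in group 1 vanishes outside $\mathcal C(W)$. On each element of $\mathcal C(W)$, we have $\|U-W\|_K\le2h\|\nabla W\|_K$, as in Lemma 4.2. By (14) and the Cauchy-Schwarz inequality in time, group 1 is $O(h^{13/8}+h^{3/2-3/16})=O(h^{21/16})$. □

## 6 Conclusions

For smooth data carried inside the domain by the flow, the worst-case rate of the method of [19], uniform in the diffusion, is exactly $N^{-9/16}+k^{3/4}$. The loss against the unconstrained problem is caused by the control bounds. Uniform refinement attains this rate, and no choice of estimator, marking strategy or Moreau-Yosida parameter improves it. The lower bound concerns the sum of the state and control errors, for uniform time steps and one shape-regular mesh for all times. It does not cover variable steps, anisotropic meshes or meshes which change in time.
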